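\documentclass[12pt]{article}
\usepackage{amstext,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\def\qed{\hspace*{\fill} $\Box$\par\medskip}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\NP}{\mathbf{NP}}
\newcommand{\RP}{\mathbf{RP}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\Dense}{\mathrm{Dense}}
\newcommand{\tuple}[1]{{\langle{#1}\rangle}}

\begin{document}

\title{Compression Complexity with Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fenner and Fortnow observed that $\PP=\NP$ gives perfect polynomial-time compression, and that even weak compression breaks one-way functions. It is open whether the worst-case hardness of $\NP$ rules out perfect compression. We study this question when the decompressed string may differ from the $n$-bit original in $a$ positions.

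Such errors can shorten a program by at most about $v$ bits, where $2^v$ is the size of a Hamming ball of radius $a$. We show that an efficient compressor can be forced to miss nearly all of this saving. For $n^\epsilon\le a\le n^{1-\epsilon}$, no polynomial-time compressor always comes within $(1-\epsilon)v$ bits of the polynomial-time optimum, unless $k$-Clique has a randomized fixed-parameter algorithm. This holds however long its programs take to decompress.

For $n^\epsilon\le a\le(\frac12-\epsilon)n$ we show that perfect randomized compression is possible if and only if $\NP=\RP$.

Finally we consider very few errors. Suppose that the universal machine runs programs in sequence at an additive cost in time, and that the compressor's programs must meet the same time bound as the optimum. Then the clique assumption rules out coming within $o(v)$ bits for every $a\le n^{1-\epsilon}$ that tends to infinity, however slowly.
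\end{abstract}

\section{Introduction}

Fenner and Fortnow~\cite{FF} call $q$ a compression function if $q(x)$ is always a program that prints $x$. With no time bounds, they determine the trade-off between the size of $q$ and the length of its output. In polynomial time they obtain two implications. If $\PP=\NP$, we can find a shortest program that prints $x$ within a given polynomial time bound. If one-way functions exist, we cannot even save one bit on all highly compressible strings.

Between these lies the question of whether worst-case hardness alone prevents good compression. Its decision version is Ko's problem~\cite{Ko} of whether time-bounded Kolmogorov complexity is $\NP$-hard. One-way functions characterize the average case~\cite{LP,HLN}. In the worst case, hardness is known for variants such as partial strings~\cite{Hir22}, a random oracle~\cite{Ila} and nondeterministic programs~\cite{HLO}. See~\cite{GNO} for a recent survey.

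Fenner and Fortnow close by proposing a lossy version of their theory, based on Kolmogorov complexity with errors~\cite{FLV} (see also~\cite{VV}). We take up that proposal. The compressor must now output a program that prints a string within Hamming distance $a$ of $x$.

Let $2^v$ be the number of strings within distance $a$ of $x$. The errors can be listed in $v$ bits, so they save at most about $v$ bits. Hence a good lossless compressor, which never uses its permission to err, is already within about $v$ bits of the lossy optimum. Can an efficient compressor guarantee any fixed fraction of the remaining saving?

Our main result says that it cannot, when $n^\epsilon\le a\le n^{1-\epsilon}$, under a standard worst-case assumption. Pseudorandomness plays no part. The hard strings are random words of a linear code, and anyone who knows the code can compress them losslessly by linear algebra. The hard task is to decide which bits to give up.

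\subsection{Main Results}

Let $C^p_a(x)$ be the length of a shortest program that runs in time $p(|x|)$ and prints a string within distance $a(|x|)$ of $x$. Our compression functions run in randomized polynomial time and never exceed the error bound. Such a function has \emph{redundancy $r$ against $p$} if its output is usually at most $r$ bits longer than $C_a^p(x)$. The \emph{clique assumption} says that $k$-Clique has no randomized fixed-parameter algorithm. It is a randomized form of $\mathbf{FPT}\ne\mathbf{W[1]}$. Section~\ref{prelimsec} has the full definitions.

\begin{theorem}\label{mainthm}
Let $\epsilon>0$ and $n^\epsilon\le a(n)\le n^{1-\epsilon}$, and let $p$ be a large polynomial. Suppose that some $a$-error compression function, with no bound on its decompression time, has redundancy $(1-\epsilon)v$ against $p$. Then
\begin{enumerate}
\item the clique assumption is false, and
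\item the optimum value of Densest $k$-Subgraph can be approximated within a constant factor in randomized polynomial time.
\end{enumerate}
\end{theorem}

Since $C(x)\le C_a^p(x)+v+O(\log n)$, the compressor barely improves on an exact description of the strings on which it fails.

\begin{corollary}
Make the clique assumption, and let $\epsilon$, $a$ and $p$ be as in Theorem~\ref{mainthm}. For every $a$-error compression function $q$ there are infinitely many $x$ such that, with probability at least $1/3$,
\[ |q(x)|> C_a^p(x)+(1-\epsilon)v\ \ge\ C(x)-\epsilon v-O(\log |x|). \]
\end{corollary}

Hirahara~\cite{Hir18} shows that if $\mathbf{DistNP}\subseteq\mathbf{AvgP}$, then for every polynomial $t$ we can find in randomized polynomial time an exact program for $x$ of length $C^t(x)+O(\sqrt n\log n)$. For $a\ge n^{0.51}$ this gives redundancy $(1+o(1))v$. So one cannot replace $(1-\epsilon)v$ by $(1+\epsilon)v$ in Theorem~\ref{mainthm} without deriving the average-case hardness of $\NP$ from the clique assumption.

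For smaller redundancy we get an equivalence. It gives the lossy version of Fenner and Fortnow's proposition together with a converse, and it covers every constant error rate below one half.

\begin{theorem}\label{npthm}
For every $\epsilon>0$ there is a $\gamma>0$ such that the following are equivalent whenever $n^\epsilon\le a(n)\le(\frac12-\epsilon)n$.
\begin{enumerate}
\item $\NP=\RP$.
\item For every large polynomial $p$, some $a$-error compression function has decompression time $p$ and redundancy $0$ against $p$.
\item For some large polynomial $p$, some $a$-error compression function has redundancy $\gamma a$ against $p$.
\end{enumerate}
\end{theorem}

How few errors are enough for hardness? When $a$ is constant, $v=O(\log n)$. Lossy and lossless programs can then be converted into each other at the cost of $O(\log n)$ bits and some extra time, so we are back at the open lossless problem. The next theorem applies as soon as $a$ tends to infinity. It needs a universal machine that \emph{chains programs}, meaning that it can run one program after another at an additive cost in time (Definition~\ref{chaindef}).

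\begin{theorem}\label{fewthm}
Suppose that the universal machine chains programs. Let $\epsilon>0$, let $a(n)\le n^{1-\epsilon}$ tend to infinity, and let $p$ be a large polynomial. Suppose that some $a$-error compression function has decompression time $p$ and redundancy $r$ against $p$.
\begin{enumerate}
\item If $r=o(v)$, then the clique assumption is false.
\item If $r\le(1-\epsilon)v$, then the randomized Parameterized Inapproximability Hypothesis is false.
\end{enumerate}
\end{theorem}

The closest earlier work is Hirahara's~\cite{Hir22}. He proves $\NP$-hardness for the time-bounded complexity of partial strings and, by filling the unspecified positions at random, for approximating a truth table by a small circuit. Our proof of Theorem~\ref{npthm} borrows from him the ideas of random keys and random filling. That method spends many errors for each bit it saves, while Theorem~\ref{mainthm} needs each error to save nearly $\log(n/a)$ bits.

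For Theorem~\ref{mainthm} we reduce instead from finding dense subhypergraphs. Such problems were shown hard to approximate under the Exponential Time Hypothesis and its gap version~\cite{Man,CCK}. A refutation of that hypothesis has been announced~\cite{OAI}, so we use neither, and prove the hardness we need from the clique assumption. Constant-factor hardness for Densest $k$-Subgraph is also the subject of the recent preprint~\cite{DkS}, on which we do not rely.

Section~\ref{proofsec} proves Theorems~\ref{mainthm} and~\ref{npthm}, and Section~\ref{fewsec} proves Theorem~\ref{fewthm}.

\section{Preliminaries}
\label{prelimsec}

Strings are binary, logarithms are to base two, and $\tuple{x,y}=1^{|x|}0xy$. We fix a universal machine $U$ such that for every machine $M$ there is a string $\pi$ with $U(\tuple{\pi,x})=M(x)$, where the simulation has polynomial overhead. The measures $C$, $C^t$ and $C^t_a$ refer to $U$.

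Error bounds $a(n)$ and redundancies $r(n)$ are computable in time polynomial in $n$. We put $v(n)=\log\sum_{i\le a(n)}\binom ni$, so that
\[ a\log(n/a)\le v\le a\log(en/a). \]

\begin{definition}\rm
An \emph{$a$-error compression function} is a randomized polynomial-time algorithm $q$ such that, for every outcome of its coins, $U(q(x))$ halts with a string of length $|x|$ within Hamming distance $a(|x|)$ of $x$. It has \emph{decompression time $p$} if $U(q(x))$ always halts within $p(|x|)$ steps. It has \emph{redundancy $r$ against $p$} if
\[ \Pr\bigl[\,|q(x)|\le C_a^p(x)+r(|x|)\,\bigr]\ge 2/3 . \]
These conditions must hold for all sufficiently long $x$.
\end{definition}

Keeping the shortest of $n$ outputs reduces the failure probability to $3^{-n}$, and we assume this has been done. A \emph{large polynomial} is $p(n)=n^c$ for an integer $c\ge c_0$, where $c_0$ depends only on $U$, $\epsilon$ and $a$. Decreasing $\epsilon$ only strengthens our theorems, so we take $\epsilon$ to be a small power of $1/2$.

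A \emph{fixed-parameter algorithm} is a bounded-error randomized algorithm that runs in time $F(k)N^{O(1)}$ on inputs of size $N$ with parameter $k$, for some function $F$. The \emph{clique assumption} says that no such algorithm decides whether a graph has a $k$-clique.

A 2-CSP has $d$ variables over an alphabet $\Sigma$ and at most one constraint, given as a table, on each pair of variables. The \emph{randomized Parameterized Inapproximability Hypothesis} (see~\cite{LRSZ,GLRSW}) says that for some $\sigma<1$, no fixed-parameter algorithm with parameter $d$ distinguishes satisfiable 2-CSPs from those in which every assignment satisfies at most a $\sigma$ fraction of the constraints. We use it only in part~2 of Theorem~\ref{fewthm}.

We need two known hardness results.

\begin{theorem}[\cite{AK,BK}]\label{vcthm}
For some $\delta\in(0,1)$ it is $\NP$-hard, given a $3$-regular graph on $N$ vertices and $k\le N$, to distinguish whether the smallest vertex cover has size at most $k$ or at least $k+\delta N$.
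\end{theorem}

\begin{theorem}[\cite{BBE}]\label{evensetthm}
Under the clique assumption, for every constant $\Gamma\ge1$, no fixed-parameter algorithm with parameter $k$ distinguishes binary linear codes of minimum distance at most $k$ from those of minimum distance more than $\Gamma k$.
\end{theorem}

\section{Proof of the Main Results}
\label{proofsec}

Each of our reductions turns an instance $z$ into a random string. For a yes-instance the string has a short approximate description. For a no-instance it has none, by counting.

\begin{definition}\rm
A \emph{source} consists of a polynomial-time function $f$ and a polynomial-time sampler. Given $1^n$ and a string $z$ with $|z|\le n$, the sampler outputs an integer $s\le n$ and a random string $X$ of length $L\le n$. Here $s$ and $L$ depend only on $z$ and $n$. At the pair $(z,n)$, the source
\begin{itemize}
\item is \emph{spread} if each $y\in\{0,1\}^L$ is within distance $a(n)$ of $X$ with probability at most $2^{-s}$;
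\item \emph{saves $g\ge0$ bits} if, with probability at least $1-1/n$, the string $X$ is within distance $a(n)$ of $f(z,1^n,u)$ for some $u$ with $|u|\le s-g$.
\end{itemize}
\end{definition}

\begin{lemma}\label{onelem}
For every source there is a constant $c_1$ with the following property. Let $q$ be an $a$-error compression function with redundancy $r$ against $p(n)=n^c$, where $c\ge c_1$. Then a randomized algorithm, running in time polynomial in $n$, distinguishes the pairs $(z,n)$ at which the source saves $r+|z|+c_1\log n$ bits from those at which it is spread, for all large $n$.
\end{lemma}

{\bf Proof:} Pad $X$ with zeros to a string $x$ of length $n$, and accept if $|q(x)|\le s-3$.

If the source saves $g$ bits, then a program containing $z$, $n$ and $u$ shows that $C^p_a(x)\le s-g+|z|+O(\log n)$, with probability at least $1-1/n$. So in the first case we accept with probability $1-o(1)$.

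If the source is spread, each of the fewer than $2^{s-2}$ programs of length at most $s-3$ prints a string within distance $a$ of $x$ with probability at most $2^{-s}$. So we accept with probability at most $1/4$. \qed

\subsection{Erasing Symbols of a Codeword}
\label{erasesec}

Suppose $1\le a\le n^{1-\epsilon}$. Put $\lambda=\lfloor\log(n/a)\rfloor$ and $h=\lceil\log n\rceil$. Then
\[ v=(1+o(1))a\lambda \qquad\text{and}\qquad h\le(1+o(1))\lambda/\epsilon . \]

A \emph{code} is an $\F_2$-subspace $\code$ of $(\{0,1\}^b)^I$, where $b\le h$ and $|I|\le n$. We write $\Delta$ for its dimension over $\F_2$, and $\code_S$ for the subspace of codewords that vanish outside $S\subseteq I$.

The random string $X(\code)$ is a uniformly random codeword, with each symbol written as a block of $2^b$ bits that contains a single $1$. One error thus erases an entire symbol. If $|S|\le a$, deleting the ones in the blocks of $S$ gives a string within distance $a$ of $X(\code)$. This string depends only on the coset of the codeword modulo $\code_S$. So by Gaussian elimination we can compute it from $\code$, $S$ and
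\begin{equation}\label{eraseeq}
\Delta-\dim\code_S
\end{equation}
further bits.

View $\{0,1\}^b$ as an $\F_2$-subspace of $\F_{2^h}$, and fix distinct $\alpha_e\in\F_{2^h}$ for $e\in I$. To \emph{impose $t$ checks} on $J\subseteq I$ is to require of each codeword $(c_e)$ that
\[ \sum_{e\in J}\alpha_e^i\,c_e=0\qquad(0\le i<t). \]
This costs at most $th$ dimensions. Since Vandermonde matrices are invertible, a codeword then either vanishes on $J$ or has more than $t$ nonzero symbols there.

\begin{definition}\rm
An instance of $\Dense(\eta)$ is a $3$-partite $3$-uniform hypergraph $H$ with positive integers $k$ and $K\le k^3$, given in unary. In a yes-instance, some set with at most $k$ vertices in each part contains at least $K$ edges. In a no-instance, every such set contains at most $\eta K$ edges.
\end{definition}

\begin{lemma}\label{codelem}
For every $\epsilon$ and $a$ there are a source and constants $\eta>0$ and $c_2$ with the following property. Let $z=(H,k,K)$ be an instance of $\Dense(\eta)$ with $|z|\le n^{\epsilon^2/20}$ and $c_2k^6\le a(n)\le n^{1-\epsilon}$. Then $L\le n/2$ and $s\le n^{1-\epsilon/2}$. The source saves $(1-0.9\epsilon)v$ bits if $z$ is a yes-instance, and it is spread if $z$ is a no-instance.
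\end{lemma}

{\bf Proof:} Put $\zeta=\epsilon/10$, $\Lambda=\lceil2/(\zeta\epsilon)\rceil$ and $\eta=\zeta/\Lambda^3$. The $o(1)$ terms below tend to zero as $c_2$ grows.

Let $B=\lfloor(a/K)^{1/3}\rfloor$. Replace every vertex by $B$ copies, and every edge by the $B^3$ corresponding edges. Put $k'=kB$ and $K'=KB^3$. Then $(1-o(1))a\le K'\le a$ and $k'=o(a)$.

With the parameters $k'$ and $K'$, a yes-instance clearly remains one. So does a no-instance. Indeed, the number of edges in a set is trilinear in the fractions of copies chosen in the three parts, so it is maximized when all these fractions are $0$ or $1$. The new edge set $I$ has size at most $a|z|\le a2^{\zeta\lambda}$.

Following Tanner~\cite{Tan}, put a symbol on each edge and impose checks at each vertex. The symbols have $b=\lfloor(1-2\zeta)\lambda\rfloor$ bits, and we impose $t=\lceil\zeta\epsilon K'/k'\rceil$ checks on the edges at each vertex. Let $\code$ be the resulting code. The source outputs $X(\code)$ and $s=\Delta-\lceil3\zeta a\lambda\rceil$. We have
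\[ L=|I|2^b\le n2^{-\zeta\lambda}\le n/2,\qquad s\le|I|b\le n\lambda2^{-(1-\zeta)\lambda}\le n^{1-\epsilon/2}. \]

{\bf Case 1:} $z$ is a yes-instance.

Let $S$ be the first $K'$ edges of the dense set. We can name $S$ by listing at most $3k'$ vertices, which takes $o(v)$ bits. Only the checks at these vertices involve $S$, so
\[ \dim\code_S\ \ge\ K'b-3k'th\ \ge\ (1-5\zeta-o(1))v . \]
By (\ref{eraseeq}) the source saves $(1-8\zeta-o(1))v\ge(1-0.9\epsilon)v$ bits.

{\bf Case 2:} $z$ is a no-instance.

Consider any set $S$ of at most $a$ edges. Call a vertex full if it meets more than $t$ edges of $S$. Each part has at most $a/t\le\Lambda k'$ full vertices. Splitting them into $\Lambda$ groups in each part, we see that they contain at most $\Lambda^3\eta K'\le\zeta a$ edges. By the checks, every word of $\code_S$ is supported on these edges. Hence $\dim\code_S\le\zeta a\lambda$.

Now fix $y$. If a codeword is written as a string within distance $a$ of $y$, then the two strings differ in a set $S$ of at most $a$ blocks. There are at most $(e2^{\zeta\lambda})^a$ choices for $S$. Given $S$, the string $y$ determines the codeword up to an element of $\code_S$. So there are at most $2^{(2\zeta+o(1))a\lambda}$ such codewords, and the source is spread. \qed

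\subsection{Dense Sets Are Hard to Find}

We pass through the following problem.

\begin{definition}\rm
A \emph{test system} of dimension $d$ over a finite field $\F$ is a list of $m$ tests. A test consists of vectors $\ell_1,\ldots,\ell_j\in\F^d$ and a list of accepted tuples $(y_1,\ldots,y_j)$ of vectors in $\F^d$. A matrix $Z\in\F^{d\times d}$ passes the test if $(Z\ell_1,\ldots,Z\ell_j)$ is accepted. The \emph{value} of the system is the largest fraction of tests passed by one matrix. Its \emph{size} is the length of its description plus $|\F|^d$.
\end{definition}

The obstacle to turning a test system into a hypergraph is that a dense set might hold many answers to a few tests, rather than one answer to each. We force every dense set to commit to a matrix. The \emph{graph} of $Z$ is the subspace $\{(w,Zw):w\in\F^d\}$ of $\F^{2d}$. Call a subspace \emph{degenerate} if it has dimension at most $d$ and is not a graph.

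The next lemma gives a set that can meet a graph in many more points than it meets any degenerate subspace. The construction and the upper bound adapt the subspace-evasive sets of Dvir and Lovett~\cite{DL}. We add a large gap between two groups of exponents, and random additive terms that let a graph attain the bound.

\begin{lemma}\label{setlem}
Let $E\ge d$ be an integer, $G=dE+\binom d2$ and $\theta=2^{d-E}$. Let $\F$ have characteristic two and at least $d2^{E+d+1}$ elements. In time polynomial in $|\F|^d$ we can sample a set $W\subseteq\F^{2d}$ such that
\begin{enumerate}
\item every degenerate subspace always contains at most $\theta2^G$ points of $W$, and
\item each fixed graph contains $2^G$ points of $W$ with probability at least $2^{-G^2-1}$.
\end{enumerate}
\end{lemma}

{\bf Proof:} Put $E_j=E+d-j$ for $j\le d$, and $E_j=2d-j$ for $d<j\le2d$. The numbers $D_j=2^{E_j}$ strictly decrease, and $D_1\cdots D_d=2^G$. Fix distinct $\alpha_1,\ldots,\alpha_{2d}\in\F$. Choose the $dG$ coefficients $\rho_{ije}\in\F$ below uniformly and independently, and let $W$ be the set of solutions $u$ of
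\begin{equation}\label{vareq}
\sum_{j=1}^{2d}\alpha_j^{i-1}u_j^{D_j}\ =\ \sum_{j=1}^d\ \sum_{0\le e<E_j}\rho_{ije}\,u_j^{2^e}\qquad(1\le i\le d).
\end{equation}
Every term is additive in $u$, so $W$ is a group under addition.

Let $A$ be a subspace of dimension at most $d$. Call $j$ a pivot if the coordinate $u_j$, restricted to $A$, is not a linear combination of earlier coordinates. Let $P$ be the set of pivots. The pivot coordinates parametrize $A$, and every other coordinate is a linear combination of earlier pivots. We claim that
\begin{equation}\label{bezouteq}
|A\cap W|\le\prod_{j\in P}D_j .
\end{equation}

Give the pivot variable $u_j$ weight $1/D_j$, and write (\ref{vareq}) in the pivot variables. If $j\notin P$, then $u_j^{D_j}$ has weighted degree less than $1$. So does every term on the right. Take the first $|P|$ equations and invert a Vandermonde matrix. This shows that on $A\cap W$, each $u_j^{D_j}$ with $j\in P$ equals a polynomial of weighted degree less than $1$.

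Substituting these identities lowers the weighted degree. So every polynomial agrees on $A\cap W$ with one that has degree less than $D_j$ in each pivot $u_j$. Every function from $A\cap W$ to $\F$ is a polynomial, and comparing dimensions gives (\ref{bezouteq}).

The subspace $A$ is a graph exactly when $P=\{1,\ldots,d\}$. Otherwise $P$ omits some number $i\ge1$ of these indices and contains at most $i$ larger ones. The product in (\ref{bezouteq}) is then at most $2^{G-i(E-d)}\le\theta2^G$. This proves part~1.

For part~2, fix $Z$. Given $w^1,\ldots,w^G\in\F^d$, form the $G\times G$ matrix whose $i$th row lists the values $(w^i_j)^{2^e}$ for $j\le d$ and $e<E_j$. Call the tuple good if this matrix is invertible. The determinant is a nonzero polynomial, since distinct permutations give distinct monomials. Its degree is less than $d2^{E+d}$. By the Schwartz--Zippel lemma, at least half of the $|\F|^{dG}$ tuples are good.

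For a good tuple, the $dG$ right-hand sides of (\ref{vareq}) at the points $(w^i,Zw^i)$ are uniform and independent. So all these points lie in $W$ with probability $|\F|^{-dG}$. The number of good tuples for which this happens has expectation at least $1/2$, and by (\ref{bezouteq}) it never exceeds $2^{G^2}$. So it is positive with probability at least $2^{-G^2-1}$.

The rows of the matrix are additive in the $w^i$, so a good tuple is linearly independent over $\F_2$. Its points then generate $2^G$ points of $W$ on the graph. \qed

\begin{lemma}\label{denselem}
For every $\eta\in(0,1)$ there are a constant $c_3$ and a randomized polynomial-time algorithm with the following property. Given a test system with $m$ tests and dimension $d$, over a field of characteristic two with at least $2^{c_3d}$ elements, it outputs an instance of $\Dense(\eta)$ with $k\le m2^{c_3d^2}$.
\begin{enumerate}
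\item If the value is $1$, the output is a yes-instance with probability at least $2^{-c_3d^4}$.
\item If the value is at most $\eta/4$, the output is always a no-instance.
\end{enumerate}
\end{lemma}

{\bf Proof:} Put $\beta=\eta/4$, $\tau=\beta(\beta/2)^d$ and $E=d+\lceil\log(5/\tau^2)\rceil$. In Lemma~\ref{setlem} we then have $E=O(d)$, $G=O(d^2)$ and $\theta\le\tau^2/5$. Sample two independent sets $W_1$ and $W_2$ from that lemma.

On $\F^{2d}$ use the nondegenerate bilinear form that sends $(w,y)$ and $(w',y')$ to $w'\cdot y+y'\cdot w$. The orthogonal complement of the graph of $Z$ is the graph of its transpose.

Let $k=m2^G$ and $K=k^3$. The first part of the hypergraph has $m$ copies of each point of $W_1$, and the second has $m$ copies of each point of $W_2$. The third part consists of \emph{labels}. It has $2^G$ copies of each pair formed by a test and one of its accepted tuples. For a label $\omega$, let $T_\omega$ be the span of the corresponding vectors $(\ell_i,y_i)$. The triple $(u,u',\omega)$ is an edge if $u'$ is orthogonal to both $u$ and $T_\omega$.

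Suppose that $Z$ passes every test, and let $A$ be its graph. Exactly $k$ labels have $T_\omega\subseteq A$. With probability at least $2^{-2G^2-2}$, the first part has $k$ vertices in $A$ and the second has $k$ vertices in $A^\perp$. All $k^3$ triples of these vertices are edges. This proves part~1.

Now suppose that the value is at most $\beta$. Let $V_1,V_2,V_3$ be sets of at most $k$ vertices from the three parts. A degenerate subspace contains at most $\theta k$ vertices of $V_1$ and at most $\theta k$ of $V_2$.

Call a $d$-dimensional subspace \emph{heavy} if it contains at least $\tau k$ vertices of $V_1$. Every heavy subspace is a graph, and any two share at most $\theta k$ vertices of $V_1$. If there were $j=\lceil2/\tau\rceil$ heavy subspaces, they would cover at least $j\tau k-j^2\theta k/2>k$ vertices of $V_1$. So there are at most $2/\tau$.

Call an orthogonal pair $(u,u')\in V_1\times V_2$ \emph{stray} if no heavy $A$ has $u\in A$ and $u'\in A^\perp$. We claim that there are at most $2\beta k^2$ stray pairs. If not, then more than $\beta k$ vertices $u$ have at least $\beta k$ stray partners each. A subspace of dimension less than $d$ holds at most $\theta k\le\beta k/2$ partners. So each such $u$ has at least $(\beta k/2)^d$ ordered $d$-tuples of linearly independent stray partners. There are at most $k^d$ tuples in all, so one of them is shared by at least $\tau k$ vertices $u$. Its orthogonal complement is then heavy, and these pairs are not stray after all.

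We now count the edges $(u,u',\omega)$ in $V_1\times V_2\times V_3$. At most $2\beta k^3$ of them contain a stray pair. For each other orthogonal pair, fix a heavy $A$ with $u\in A$ and $u'\in A^\perp$.
\begin{itemize}
\item Since $A$ is the graph of a matrix, at most $\beta k$ labels have $T_\omega\subseteq A$. These give at most $\beta k^3$ edges.
\item If $T_\omega\not\subseteq A$, then $u'$ lies in $(A+T_\omega)^\perp$, which has dimension less than $d$. Given $A$, $\omega$ and $u$, there are at most $\theta k$ choices for $u'$. These give at most $(2/\tau)\theta k^3\le\beta k^3$ edges.
\end{itemize}
The total is at most $4\beta k^3=\eta K$. \qed

The last step uses two standard tools from probabilistically checkable proofs: low-degree extension, and division by a vanishing polynomial (see~\cite{BS}). No low-degree test is needed, since the answers in a test system are linear in $Z$ by definition.

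\begin{lemma}\label{cliquelem}
Given $\kappa\ge2$ and a graph on $2^N$ vertices with $N\ge(2\kappa)^{100}$, we can build in time $2^{O(N)}$ a test system of size $2^{O(N)}$ and dimension $d\le N^{1/5}$, over a field of characteristic two with at least $2^{N^{4/5}}$ elements. Its value is $1$ if the graph has a $\kappa$-clique, and at most $N^{-1/2}$ otherwise.
\end{lemma}

{\bf Proof:} Let $\F_0$ be a field of characteristic two with $N^2\le|\F_0|<2N^2$. Let $\Omega\subseteq\F_0$ have $t=\lceil N^{1/10}\rceil$ elements. Put $d=\kappa+3t\kappa^2\le N^{1/5}$, and let $\nu$ be the least multiple of $d$ with $t^\nu\ge2^N$. Then $\nu\le N$ and $2^N\le|\F_0|^\nu\le2^{O(N)}$. Let $\F$ be the extension of $\F_0$ of degree $\nu/d$, and identify $\F^d$ with $\F_0^\nu$ as vector spaces over $\F_0$.

Add isolated vertices so that the vertex set is $\Omega^\nu$. Let $P$ be the polynomial in $2\nu$ variables, of degree less than $t$ in each, that is $0$ on adjacent pairs of vertices and $1$ on all other pairs. Let $Q:\F_0^\nu\to\F_0^\nu$ apply the polynomial $\prod_{\omega\in\Omega}(\xi-\omega)$ to each coordinate $\xi$. Thus $Q$ vanishes exactly on $\Omega^\nu$.

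Choose distinct $\alpha_{ij}\in\F_0$ for the ordered pairs $i\ne j$ in $\{1,\ldots,\kappa\}$. Let $L_{ij}$ be the Lagrange polynomials of these points, and let $V(\alpha)=\prod(\alpha-\alpha_{ij})$. For $z_1,\ldots,z_\kappa\in\F_0^\nu$ put
\[ y(\alpha)=\sum_{i\ne j}L_{ij}(\alpha)z_i,\qquad y'(\alpha)=\sum_{i\ne j}L_{ij}(\alpha)z_j . \]
The $z_i$ form a clique exactly when there are a polynomial $R$ and a vector $R'$ of $\nu$ polynomials such that
\begin{equation}\label{diveq}
P(y(\alpha),y'(\alpha))=V(\alpha)R(\alpha),\qquad Q(y(\alpha))=V(\alpha)R'(\alpha)
\end{equation}
as polynomials in $\alpha$. In that case $\deg R<2\nu t\kappa^2$ and $\deg R'<t\kappa^2$.

Read the $d$ columns of a matrix $Z$ as follows. The first $\kappa$ are the $z_i$. The next $2t\kappa^2$ are vectors $R_0,R_1,\ldots$ that list the coefficients of $R$, $\nu$ at a time. The last $t\kappa^2$ are the coefficient vectors of $R'$.

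There is one test for each $\alpha\in\F_0$. It reads four linear combinations of the columns, namely $y(\alpha)$, $y'(\alpha)$, $R'(\alpha)$ and $\sum_i\alpha^{i\nu}R_i$. The last of these determines $R(\alpha)$. The test accepts if (\ref{diveq}) holds at $\alpha$.

A clique gives a matrix that passes every test. If there is no clique, then for every matrix one of the identities in (\ref{diveq}) fails. Its degree is at most $3\nu t\kappa^2\le N^{6/5}$, so the matrix passes at most $N^{6/5}$ of the at least $N^2$ tests. \qed

{\bf Proof of Theorem~\ref{mainthm}}:

Take $\eta$ from Lemma~\ref{codelem}. Given a long instance $z$ of $\Dense(\eta)$, let $n=|z|^{20/\epsilon^2}$. Then $a\ge|z|^{20}$, so that lemma applies. On a yes-instance the saving exceeds the redundancy by $0.1\epsilon v\ge|z|+c_1\log n$. By Lemma~\ref{onelem} we can solve $\Dense(\eta)$ in randomized polynomial time. Repetition makes the error exponentially small.

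To decide whether a graph has a $\kappa$-clique, add isolated vertices until it has $2^N$ vertices, where $N$ is at least $(2\kappa)^{100}$ and at least a suitable constant. Apply Lemma~\ref{cliquelem}. Then apply Lemma~\ref{denselem} independently $2^N$ times, and accept if the algorithm for $\Dense(\eta)$ accepts any of the outputs.

If there is no clique, every output is a no-instance. If there is one, each output is a yes-instance with probability at least $2^{-c_3N^{4/5}}$. The total time is $2^{O(N)}$, with a constant independent of $\kappa$. So this is a fixed-parameter algorithm, which proves part~1.

For part~2, take a graph and $k\ge2$, and let $D$ be the largest number of edges on $k$ vertices. Form a hypergraph whose parts are two copies of the vertex set and $\{1,\ldots,k\}$. Its edges are the triples $(u,u',i)$ with $u$ adjacent to $u'$. By averaging, any $2k$ vertices of the graph contain at most $6D$ edges. So the best set with $k$ vertices in each part contains between $2kD$ and $12kD$ edges. Solving $\Dense(\eta)$ for each $K\le k^3$ gives $D$ within a factor $O(1/\eta)$. \qed

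\subsection{The Equivalence with $\NP=\RP$}

{\bf Proof of Theorem~\ref{npthm}}:

If $\NP=\RP$, then prefix search finds a program of length $C^p_a(x)$ with high probability. We run it for $p(n)$ steps to check it, and output a program that prints $x$ literally if the check fails. So (1) implies (2), and (2) plainly implies (3).

Assume (3). We solve the problem of Theorem~\ref{vcthm} in randomized polynomial time. This gives $\NP\subseteq\mathbf{BPP}$, and hence $\NP=\RP$.

Put $b=\lceil32/\delta\rceil$ and $\xi=\epsilon\delta/120$, and let $T$ be a large constant. Given a long instance $z$ with $N$ vertices and threshold $k$, let $n=|z|^{2/\epsilon}$, so that $N\le|z|\le\sqrt a$. Take $R$ disjoint copies of the graph. The string $X$ has one position for each tuple $(e,w,\sigma,t)$, where $e$ is an edge, $w\in\{0,1\}^b$, $\sigma=\pm1$ and $1\le t\le T$. Its length is $L=3NR\,2^bT$. We choose $R$ as large as possible subject to $(\frac12-\frac\epsilon4+\xi)L\le a$. Then
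\[ L\le n,\qquad NR=\Theta(a),\qquad a\le(\tfrac12-\tfrac\epsilon4+2\xi)L . \]

Write bits as $\pm1$. Give each vertex $i$ an independent random key $\kappa_i\in\{0,1\}^b$, and let $\chi_i(w)=(-1)^{\kappa_i\cdot w}$. Order the two ends of each edge. Given the keys, the bits of $X$ are independent, and the bit at position $(ij,w,\sigma,t)$ has mean
\[ \mu(ij,w,\sigma,t)=\frac\epsilon2\bigl(\chi_i(w)+\sigma\chi_j(w)\bigr). \]
The source outputs $X$ and $s=\lfloor bR(k+\delta N/2)\rfloor$.

For $y\in\{\pm1\}^L$ and an edge $e=ij$, let $c_e$ be the average of $y\cdot(\chi_i+\sigma\chi_j)$ over the positions of $e$. Then $c_e\le1$, because $|\chi_i+\sigma\chi_j|$ has average $1$. The inner product $\mu\cdot y$ is $\epsilon L/2$ times the average of the $c_e$.

{\bf Case 1:} There is a vertex cover of size $k$.

Use this cover in every copy. On the positions of $ij$, let $y$ be $\chi_i(w)$ if $i$ is in the cover, and $\sigma\chi_j(w)$ otherwise. Every $c_e$ equals $1$, so given the keys, the expected distance from $X$ to $y$ is $(\frac12-\frac\epsilon4)L$. By Hoeffding's inequality the distance is at most $a$ with probability $1-2^{-\Omega(a)}$.

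The cover and its keys describe $y$ in $N+bRk$ bits. So the source saves $2\gamma a$ bits, for some $\gamma>0$ that depends only on $\epsilon$.

{\bf Case 2:} Every vertex cover has size at least $k+\delta N$.

Fix $y$. If $X$ is within distance $a$ of $y$, then $X\cdot y\ge(\frac\epsilon2-4\xi)L$. By Hoeffding's inequality, $X\cdot y$ exceeds $\mu\cdot y$ by $\xi L$ or more with probability at most $\exp(-\xi^2L/2)$. This is at most $2^{-s-1}$ when $T$ is large enough.

It remains to bound the probability that $\mu\cdot y\ge(\frac\epsilon2-5\xi)L$. In that event $c_e<1/2$ for at most a $20\xi/\epsilon$ fraction of the edges, that is, for at most $\delta NR/4$ edges.

For $e=ij$, let $\phi_e(w)$ and $\psi_e(w)$ be the averages of $y$ and of $\sigma y$ over $\sigma$ and $t$. Then $c_e=\widehat{\phi_e}(\kappa_i)+\widehat{\psi_e}(\kappa_j)$. By Parseval's identity, each of $\phi_e$ and $\psi_e$ has at most $16$ Fourier coefficients that are at least $1/4$. So $y$ determines a list of at most $48$ keys for each vertex, such that every edge with $c_e\ge1/2$ has an end whose key is on its list.

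The vertices with listed keys therefore cover all but $\delta NR/4$ edges. So there are at least $R(k+3\delta N/4)$ of them. Each key is listed with probability at most $2^{6-b}$, independently. A union bound over sets of vertices bounds the probability of the event by
\[ 2^{7NR-bR(k+3\delta N/4)}\le2^{-s-1}. \]
Thus the source is spread.

Since $2\gamma a\ge\gamma a+|z|+c_1\log n$, Lemma~\ref{onelem} distinguishes the two cases. \qed

\section{Compression with Few Errors}
\label{fewsec}

Lemma~\ref{onelem} needs the saving to exceed the length of the instance. This fails when $a$ grows slowly. We get around it by compressing many strings in turn, each containing the program found for the one before. The instance is then paid for only once, while the savings add up. Arguments that accumulate small changes in complexity over a sequence of time bounds appear in~\cite{Hir20,HLO}.

\begin{definition}\label{chaindef}\rm
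The machine $U$ \emph{chains programs} if for every polynomial-time function $F$ there is a constant $c$ with the following property. If $U(\pi)$ outputs $y$ in $t$ steps and $u$ is any string, then some program of length at most $|\pi|+|u|+c\log(|u|+2)$ outputs $F(\pi,y,u)$ within $t+(|\pi|+|y|+|u|+2)^c$ steps.
\end{definition}

Any universal machine $U_0$ with polynomial overhead can be extended to one that chains programs. On input $0\pi$, run $U_0$ on $\pi$. Suppose instead that the input is $1$, then a self-delimiting code for a program $\rho$, then $\pi$. Push $\rho$ and a copy of $\pi$ onto a separate stack tape, and proceed as if $\pi$ were the whole input. Whenever a stage has produced its output and cleared its work tapes, halt if the stack is empty. Otherwise pop $\rho$ and $\pi$, and run $\rho$ on $\pi$ and that output.

\begin{lemma}\label{manylem}
Suppose that $U$ chains programs and that $a(n)\le n^{1-\epsilon}$. For every source there is a constant $c_4$ with the following property. Let $p(n)=n^c$ with $c\ge c_4$, and let $q$ be an $a$-error compression function with decompression time $p$ and redundancy $r$ against $p$.

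Consider pairs $(z,n)$ with $n$ large and $|z|\le n^{\epsilon/4}$, such that $L\le n'/2$ and $s\le(n')^{1-\epsilon/2}$ at every length $n'\in[n,2n]$. A randomized algorithm, running in time polynomial in $n$, distinguishes the case that the source saves $r(n')+c_4\log n'$ bits at all these lengths from the case that it is spread at all of them.
\end{lemma}

{\bf Proof:} We use strings with two halves. The first half holds a sample of the source, padded with zeros. The second half holds a message of at most a quarter of the total length, protected by a Reed--Solomon code. Since $a\log n=o(n)$, we can recover the message in polynomial time after any $a$ errors.

Let $\pi_0$ be a program of length $|z|+O(\log n)$ that prints, within $p(n)$ steps, the $n$-bit string whose first half is zero and whose message pairs $z$ with the empty string. Let $J=|\pi_0|+3$. For $j=1,\ldots,J$ do the following.
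\begin{itemize}
\item Sample $s_j$ and $X_j$ from the source at $(z,n+j)$, using fresh coins.
\item Let $x_j$ be the string of length $n+j$ that holds $X_j$ and the message $\tuple{z,\pi_{j-1}}$.
\item Let $\pi_j=q(x_j)$, and reject if $|\pi_j|>|\pi_{j-1}|+s_j-1$.
\end{itemize}
Accept if no round rejects. Until a rejection, the messages have length $O(Jn^{1-\epsilon/2})=o(n)$, so they fit.

{\bf Case 1:} The source saves the stated number of bits.

The program $\pi_{j-1}$ halts within $p(n+j-1)$ steps, and we can decode $z$ from its output. With probability at least $1-1/n$ there is a string $u$ of length at most $s_j-r(n+j)-c_4\log n$ such that $f(z,1^{n+j},u)$ is within distance $a(n+j)$ of $X_j$. A fixed polynomial-time function of $\pi_{j-1}$, its output and $u$ then gives a string within the same distance of $x_j$.

Chaining gives a program for that string of length $|\pi_{j-1}|+|u|+O(\log n)$. Its running time is $p(n+j-1)+n^{O(1)}$, where the exponent does not depend on $p$. For large $c_4$ this is at most $p(n+j)$. So, except with probability $3^{-n}$, the program $\pi_j$ is short enough. As $J=o(n)$, we accept with probability $1-o(1)$.

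{\bf Case 2:} The source is spread.

If we accept, then $|\pi_J|\le\sum_js_j-3$. From $\pi_J$ alone we can recover all the earlier programs, by running each program and decoding its message. So $\pi_J$ determines strings $y_1,\ldots,y_J$ with $y_j$ within distance $a(n+j)$ of $X_j$.

The $X_j$ are independent. So any fixed program describes them in this way with probability at most $2^{-\sum_js_j}$. By a union bound over programs, we accept with probability at most $1/4$. \qed

{\bf Proof of Theorem~\ref{fewthm}}:

For part~1 we solve the problem of Theorem~\ref{evensetthm} with $\Gamma=5/\epsilon$. The instance $z$ consists of $k$ and a binary linear code $\code_0$ of length $M$. Suppose that $|z|\le n^{\epsilon/4}$ and that $a/k^2$ exceeds a large constant. We use the notation of Section~\ref{erasesec}.

Put $b=\lfloor\lambda/2\rfloor$ and $T=\lfloor a/k\rfloor$. Define $\code_1\subseteq(\{0,1\}^b)^T$ by imposing $\lfloor Tb/(2h)\rfloor$ checks on the set of all coordinates. Then $\dim\code_1\ge Tb/2$. Every nonzero word of $\code_1$ has more than $Tb/(2h)\ge\epsilon a/(5k)$ nonzero symbols.

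Let $\code$ be the product code. It consists of the $M\times T$ arrays of $b$-bit symbols in which every row is in $\code_1$, and each of the $b$ bit positions of every column forms a word of $\code_0$. The source outputs $X(\code)$ and $s=\Delta$. We have $L=MT2^b\le n/2$ and $s\le MTb\le n^{1-\epsilon/2}$.

Suppose $\code_0$ has minimum distance more than $\Gamma k$. A nonzero array then has more than $\Gamma k$ nonzero rows, and so more than $a$ nonzero symbols. Distinct values of $X(\code)$ are therefore at distance more than $2a$, and the source is spread.

Suppose instead that $\code_0$ has a nonzero word $w$ of weight at most $k$. Let $S$ consist of the rows on which $w$ is $1$, so that $|S|\le a$. Copying a word of $\code_1$ into each of these rows gives a word of $\code_S$. Hence $\dim\code_S\ge Tb/2$. Naming $S$ takes $O(k\log n)$ bits, so by (\ref{eraseeq}) the source saves $v/(5k)$ bits.

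Now search for the least large $n\ge|z|^{4/\epsilon}$ such that, at all lengths in $[n,2n]$, the ratio $a/k^2$ is large enough and $v/(5k)\ge r+c_4\log(2n)$. We have $a\to\infty$, $r=o(v)$ and $v\ge\epsilon a\log n$. So this $n$ is at most $|z|^{4/\epsilon}$ plus a function of $k$. Lemma~\ref{manylem} gives a fixed-parameter algorithm.

For part~2, use the source and the constant $\eta$ of Lemma~\ref{codelem}. On a yes-instance its saving exceeds $r$ by $0.1\epsilon v$, which is at least $c_4\log n$ once $a$ is large. Choose $n\ge|z|^{20/\epsilon^2}$ by the same kind of search, so that $a\ge c_2k^6$ throughout $[n,2n]$. Lemma~\ref{manylem} then gives a fixed-parameter algorithm for $\Dense(\eta)$ with parameter $k$.

Fix any $\sigma<1$, and a constant $j$ with $\sigma^j\le\eta/4$. Given a 2-CSP with $d$ variables over $\Sigma$, take the smallest field $\F$ of characteristic two with $|\F|\ge2^{c_3d}$ and $|\F|^d\ge|\Sigma|$. View $\Sigma$ as a subset of $\F^d$, and the columns of $Z$ as values of the variables.

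Make one test for each $j$-tuple of constraints. It reads the columns involved, and accepts if they lie in $\Sigma$ and satisfy these constraints. The value is $1$ if the 2-CSP is satisfiable. It is at most $\sigma^j$ if no assignment satisfies more than a $\sigma$ fraction of the constraints.

This system has size $2^{O(d^2)}|\Sigma|^{O(1)}$ and at most $d^{2j}$ tests. In Lemma~\ref{denselem}, both $k$ and the number of trials needed are therefore bounded by functions of $d$. This gives a fixed-parameter algorithm for every $\sigma<1$, which refutes the hypothesis. \qed

\section{Future Directions}

The lossless question remains open. Our reductions need the compressor to choose a nearby string that the reduction cannot find by itself. With no errors there is no such choice.

Does Theorem~\ref{mainthm} hold under the assumption $\NP\ne\RP$ alone? By its second part, it is enough that the value of Densest $k$-Subgraph be $\NP$-hard to approximate within every constant factor.

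At a constant error rate, Theorem~\ref{npthm} gives hardness for redundancy $\gamma a$ with a small $\gamma$. What is the best constant? Does the hard redundancy approach $v$ as the error rate tends to zero?

Theorem~\ref{fewthm} uses chaining, and it uses equal time bounds for the compressor's programs and for the optimum. Can either condition be dropped? Can its second part be proved from the clique assumption?

\end{document}
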